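# Backtracking over Private Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Talwar showed that an $\varepsilon$-differentially private algorithm can be rerun until its output is acceptable, at privacy cost $2\varepsilon$ regardless of the number of runs. We ask what happens in a computation with $d$ private stages, where a failure may send the computation back to an earlier stage. We determine the worst-case cost exactly, in terms of the number $r$ of outputs that may be discarded at once. It is $2d\varepsilon$ for $r=1$, $d(d+1)\varepsilon$ for $r=2$, and $(d^3+5d)\varepsilon/3$ for $r=3$. For $r=4$ it grows like the Fibonacci numbers, and with no limit on $r$ it is $(2^{d+1}-2)\varepsilon$.

Under approximate differential privacy, one factor of $d$ in the quadratic and cubic bounds can be replaced by $\log(1/\delta)$. For ordinary backtracking ($r=2$), a small modification brings the pure cost arbitrarily close to $(4d-2)\varepsilon$, which is optimal. For $r\ge4$ no such repair exists: any black-box algorithm that solves the same search problems with polynomially many more calls has exponential privacy cost.

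## 1. Introduction

Differential privacy [5] limits the effect of one record on the output of an algorithm.

**Definition 1.1.** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(D)\in S]\le e^{\varepsilon}\Pr[\mathcal M(D')\in S]+\delta$$
for every event $S$ and all datasets $D,D'$ that differ in one record. We write $\varepsilon$-DP when $\delta=0$.

Composition theorems charge for every private computation, including those whose results are thrown away. Liu and Talwar [9] showed that discarded results can be almost free. Their thresholding algorithm reruns an $\varepsilon$-DP candidate until the output passes a test, and it is $2\varepsilon$-DP however long this takes.

A computation with several stages often discovers its mistakes late. Training may fail because the features chosen one stage earlier were poor, and then repeating the training will not help. This leads to our question: *what is the privacy cost of going back more than one step?*

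We study it for *rollback programs*. Such a program holds a stack of at most $d$ outputs. At each step it calls an $\varepsilon$-DP mechanism chosen according to the stack, and appends the result. It then continues, or halts and releases the stack, or discards up to $r$ of the most recent entries. Discarded entries are forgotten, and the number of calls is unbounded and hidden. We call $d$ the *depth* and $r$ the *span*. Span 1 allows only a retry of the current stage. Span 2 is ordinary backtracking.

Each stage is a retry loop around the later ones, so the theorem of [9] can be applied $d$ times. This gives $(2^{d+1}-2)\varepsilon$. For span 1 the loops are sequential, and composition gives $2d\varepsilon$. For $r\ge2$ we know of no earlier bound in terms of $d$ and $r$ that improves on the exponential one.

The answer involves two quantities, $C$ and $A$, defined for every $r\ge 2$ by a linear recurrence in Section 2. Some of their values follow, with Fibonacci numbers $F_1=F_2=1$.

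| span $r$ | $C/\varepsilon$ | $A/\varepsilon$ |
|---|---|---|
| $2$ | $d(d+1)$ | $4d-2$ |
| $3$ | $(d^3+5d)/3$ | $2d^2-2d+2$ |
| $4$ | $2F_{d+5}-d^2-3d-10$ | $4F_{d+3}-4d-6$ |
| $\ge d$ | $2^{d+1}-2$ | $2^{d+1}-2$ |

Our main result is that $C$ is the exact cost. Thus spans 1, 2 and 3 have linear, quadratic and cubic cost, and span 4 has exponential cost.

**Theorem 1.2.** Fix $d\ge1$ and $r\ge2$.

(a) Every rollback program of depth $d$ and span $r$ is $C$-DP.

(b) For every $\hat\varepsilon<C$, some such program is not $\hat\varepsilon$-DP.

For spans 2 and 3, the worst case occurs only on unlikely outputs. The typical privacy loss is governed by $A$.

**Theorem 1.3.** Fix $d\ge1$, $r\ge2$ and $\delta\in(0,1/4]$.

(a) Every rollback program of depth $d$ and span $r$ is $\big((e^{2A}-1)\ln\frac2\delta,\ \delta\big)$-DP.

(b) If all such programs are $(\hat\varepsilon,\delta)$-DP, then $\hat\varepsilon\ge\Omega\big(\min\{C,\,A\ln\frac1\delta\}\big)-2\sqrt\delta$.

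So when $A\le1$ and $\delta$ is small compared with $A^2$, the cost is $\Theta(\min\{C,A\ln\frac1\delta\})$.

Can we do better by changing the program? For backtracking, we can obtain linear cost under pure DP.

**Theorem 1.4.** Fix $\eta>0$. Any program of depth $d$ and span 2 can be modified, in a black-box way, so that:

(a) The modified program is $\big((4d-2)\varepsilon+\eta\big)$-DP.

(b) It releases only stacks that the original can release. The two can be coupled so that, with probability at least $\eta/(\eta+2(d-1)\varepsilon)$, it releases the same stack as the original and makes no more calls.

For example, at cost $6d\varepsilon$ we reproduce the original output at least half of the time. The constant $4d-2$ is optimal. More generally, for every span $r\ge2$, imitating the output with any fixed positive probability costs at least $A$ (Theorem B.1).

Often any acceptable output will do, and there is no need to imitate the program. Call a stack *accepting* if the program can release it and its last entry is the symbol "accept". A *$\kappa$-solver* receives a dataset, a number $T$, and black-box access to the mechanisms of a program. It makes at most $T^\kappa$ calls, on datasets of its choice. Whenever the program accepts within $T$ calls with probability at least $1/2$, the solver must find an accepting stack with probability at least $1/2$.

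**Theorem 1.5.** For every integer $\kappa\ge1$ there is $c>1$ such that the following holds for all large $d$ and all $\varepsilon\in[c^{-d},1]$. Every $\kappa$-solver fails to be $(c^d\varepsilon,\frac14)$-DP on some program of depth $d$ and span 4.

The stack discipline is essential to the upper bounds. Consider a mechanism that outputs a uniform $n\in\{-m,\dots,m\}$ and a randomized-response bit $b=\pm1$. A program can wait for $n=0$, and from then on replace its stored output by a new one $(n',b')$ exactly when $n'=n+b'$. Stopping at $|n|=m$ reveals the private bit with log-odds $m\varepsilon$. This program never holds more than two outputs, but it discards the older one.

Three settings motivate the model.

**Pipelines with quality checks:** A private pipeline may preprocess data, select features and train a model, returning to the previous stage when a check fails. Our bounds account for any number of such returns.

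**Generation with a verifier:** A generator may erase its last few tokens when a verifier rejects the current prefix [1]. If tokens are sampled privately, the number erased at once determines the worst-case cost.

**Nested selection:** The candidates given to a private selection algorithm may themselves use private selection. We show that the factors of two then multiply.

### 1.1. Other Related Work

The closest work is [9], whose thresholding algorithm is the case $d=1$. Papernot and Steinke [11] and Cohen et al. [4] select from private candidates at cost $(2+\eta)\varepsilon$ without a known threshold. Cohen et al. also handle $k$ successive selections or positive tests at cost $(2k+\eta)\varepsilon$, by dropping calls at a secret random rate. Ghazi et al. [6] extend random dropping to candidates with different privacy parameters. Theorem 1.4 uses this idea. Our contribution there is to show that it also hides entire abandoned subtrees.

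Target charging, due to Cohen and Lyu [3], makes calls free when they return a designated outcome. Applied directly to a rollback program, it charges for every output that is kept, even temporarily, as does the framework of [4]. The number of such outputs is not bounded by any function of $d$. Chaturvedi, Henzinger and Upadhyay [2] study testing a stream of private mechanisms. Talwar [13] proves trade-offs between privacy and the number of calls for one level of selection.

A rollback program is a Markov chain. Bounds of the kind proved by Hellman and Cover [7] and O'Cinneide [10] give a loss proportional to the number of states. Here the states are all possible stacks, so such bounds depend on the ranges of the mechanisms, while ours do not. Backtracking random walks on trees go back at least to Sinclair and Jerrum [12]. Our examples amplify a small bias recursively, in the spirit of Valiant [14].

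### 1.2. Organization

Section 2 defines the model. Section 3 proves the upper bounds for unmodified programs, and Section 4 proves Theorem 1.4. Section 5 gives applications. The tight examples are in Appendix A, and the lower bounds for arbitrary algorithms are in Appendix B.

## 2. Preliminaries and Notation

We allow a separate privacy parameter $\varepsilon_j\ge0$ for each level $j$. The introduction is the case $\varepsilon_j=\varepsilon$.

A rollback program is a finite rooted tree. A node at level $j\in\{1,\dots,d\}$ is a stack $v=(x_1,\dots,x_{j-1})$, and the root is the empty stack. The node $v$ has an $\varepsilon_j$-DP mechanism $\mathcal M_v$ with a finite range of arbitrary size. Each output has a fixed, data-independent *action*. Random actions are covered by including their coins in the output.

> **Algorithm 1: Running a rollback program.**
>
> Start at the root. At $v=(x_1,\dots,x_{j-1})$, draw $x\sim\mathcal M_v(D)$ and perform its action, which is one of:
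>
> - *keep* (allowed if $j<d$): move to the child $vx$;
> - *halt*: release the transcript $(x_1,\dots,x_{j-1},x)$;
> - *roll back to level $i$*, where $\max\{1,j-r+1\}\le i\le j$: move to $(x_1,\dots,x_{i-1})$.

A rollback with $i=j$ is a *retry*. We assume that the program halts with probability one on every dataset.

Fix $r\ge2$. Put $b_j=0$ for $j>d$, and for $j\le d$ define
$$b_j=2\varepsilon_j+\sum_{\ell=j+1}^{j+r-2}b_\ell .$$
Empty sums are zero. Define
$$L_j=\sum_{\ell\ge j}b_\ell,\qquad C=\sum_{j=1}^d(2\varepsilon_j+L_{j+1}),\qquad A=2\varepsilon_1+2L_2 .$$
When $\varepsilon_j=\varepsilon$, write $h=d-j+1$. Then $b_j/\varepsilon$ equals $2$, $2h$ and $2(F_{h+2}-1)$ for $r=2,3,4$ respectively. It equals $2^h$ when $r\ge d$ and $j\ge2$. Summing gives the table in Section 1.

We also need the partial sums
$$a_{j,i}=\sum_{\ell=j}^{i+r-1}b_\ell,\qquad a_{j,\infty}=L_j .$$
For $i<j\le d$ they satisfy
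$$a_{j+1,i}\le a_{j+1,j-1}=b_j-2\varepsilon_j\le L_{j+1}. \tag{1}$$
Finally, if $r\ge4$ then $L_j\ge L_{j+1}+L_{j+2}\ge2L_{j+2}$, so
$$\sum_{j\ge2}L_j\le4L_2\qquad\text{and}\qquad C\le 2\varepsilon_1+5L_2\le3A. \tag{2}$$

## 3. Private rollback

### 3.1. The output distribution

Start the program at a node $v$ of level $j$, and run it until it leaves the subtree of $v$. It either rolls back to a level $i<j$ or halts. We call the latter outcome $i=\infty$. Let $\pi^v_i$ be the probability of exit $i$.

Let $w_v(x)$ be the probability of output $x$ at $v$. Associate with $x$ a probability vector $\mu^x$ on $\{1,\dots,j,\infty\}$. If $x$ is kept, this is $\pi^{vx}$. Otherwise it is the point mass given by the action of $x$. Put
$$W_i=\sum_xw_v(x)\mu^x_i,\qquad N_v=W_\infty+\sum_{i<j}W_i .$$
The program makes independent excursions from $v$ until one does not return to $v$. Hence $\pi^v_i=W_i/N_v$. For the same reason, a transcript $y=(x_1,\dots,x_\ell)$ passing through nodes $v_1,\dots,v_\ell$ is released with probability
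$$P(y)=\prod_{j=1}^{\ell}\frac{w_{v_j}(x_j)}{N_{v_j}}. \tag{3}$$

Fix neighboring datasets, with output probabilities $p_v$ and $p'_v$. These have the same support, so we delete impossible outputs and unreachable nodes. Every remaining $N_v$ is positive, because the program halts. For $\tau\in[0,1]$, set
$$w_v(x)=p_v(x)^{1-\tau}\,p'_v(x)^{\tau}.$$
These weights need not sum to one. This does not matter, since rescaling the weights at a node changes neither $\pi^v$ nor (3). A dot denotes the derivative in $\tau$. At level $j$ we have $|\dot w_v(x)|\le\varepsilon_jw_v(x)$, so
$$\Big|\frac{d}{d\tau}\ln P(y)\Big|\le\sum_{j=1}^\ell c_{v_j},\qquad\text{where } c_v=\varepsilon_j+\frac{|\dot N_v|}{N_v}. \tag{4}$$

### 3.2. Pure differential privacy

Bounding each coordinate of $\dot\pi^v$ separately gives an exponential bound already for $r=3$. We instead split the derivative into two parts. The part $\phi$ comes from exchanging probability with the halting outcome. Enclosing loops redistribute it without increasing its size relative to the halting probability. The part $\psi$ moves probability among rollback targets. Loops do amplify it, but only a few levels can reach any given target.

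**Lemma 3.1.** For every node $v$ at level $j$ there are vectors $\phi^v,\psi^v$, indexed by the levels $i<j$, such that $\dot\pi^v_i=\phi^v_i+\psi^v_i$ and:

(a) $\sum_i\psi^v_i=0$, and $|\psi^v_i|\le a_{j,i}\,\pi^v_i$ for every $i<j$;

(b) $\|\phi^v\|_1\le L_j\,\pi^v_\infty$.

Moreover, $c_v\le2\varepsilon_j+L_{j+1}$.

*Proof.* We use downward induction on $j$ and omit $v$ from the notation. For a kept output $x$, let $\phi^x,\psi^x$ be the vectors of the child $vx$. For any other output, $\mu^x$ is constant and we take both vectors to be zero. This includes all outputs at level $d$. Define
$$\begin{aligned}
\Phi_i&=\sum_xw(x)\phi^x_i &&(i\le j),\\
\Psi_i&=\sum_x\big(\dot w(x)\mu^x_i+w(x)\psi^x_i\big) &&(i<j),\\
\Psi_\infty&=\sum_x\dot w(x)\mu^x_\infty .
\end{aligned}$$
By induction,
$$\|\Phi\|_1\le\sum_xw(x)\|\phi^x\|_1\le L_{j+1}W_\infty. \tag{5}$$
By induction and (1), we can also write $\Psi_i=X_iW_i$, where
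$$|X_\infty|\le\varepsilon_j,\qquad |X_i|\le\varepsilon_j+a_{j+1,i}\le b_j-\varepsilon_j\quad(i<j). \tag{6}$$
When $W_i=0$, take $X_i=0$.

For $i<j$ we have $\dot W_i=\Phi_i+\Psi_i$. Each $\mu^x$ sums to one and each $\psi^x$ sums to zero, so $\dot W_\infty=\Psi_\infty-\sum_{i\le j}\Phi_i$. Adding these identities gives
$$\frac{\dot N}{N}=\bar X-\frac{\Phi_j}{N},\qquad\text{where }\bar X=\pi_\infty X_\infty+\sum_{k<j}\pi_kX_k. \tag{7}$$
Differentiating $\pi_i=W_i/N$ now yields
$$\dot\pi_i=\frac{\Phi_i+\pi_i\Phi_j}{N}+\pi_i(X_i-\bar X).$$
This is the sum of
$$\psi_i=\pi_i\sum_{k<j}\pi_k(X_i-X_k)\qquad\text{and}\qquad\phi_i=\frac{\Phi_i+\pi_i\Phi_j}{N}+\pi_i\pi_\infty(X_i-X_\infty).$$

For (a), the sum of the $\psi_i$ vanishes by antisymmetry. If $j>i+r-1$, no node in the subtree can roll back to level $i$, so $\pi_i=\psi_i=0$. Otherwise (6) gives
$$|X_i-X_k|\le a_{j+1,i}+b_j=a_{j,i}.$$

For (b), use $\sum_{i<j}\pi_i=1-\pi_\infty$ and $|X_i-X_\infty|\le b_j$ to obtain
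$$\|\phi\|_1\le\frac{\|\Phi\|_1-\pi_\infty|\Phi_j|}{N}+b_j\pi_\infty. \tag{8}$$
By (5), this is at most $(L_{j+1}+b_j)\pi_\infty=L_j\pi_\infty$.

Finally, (5), (6) and (7) give
$$\frac{|\dot N|}{N}\le(1-\pi_\infty)(b_j-\varepsilon_j)+\pi_\infty(\varepsilon_j+L_{j+1})\le\varepsilon_j+L_{j+1},$$
since $b_j-2\varepsilon_j\le L_{j+1}$. ∎

*Proof of Theorem 1.2(a).* By (4) and Lemma 3.1, $|\frac{d}{d\tau}\ln P(y)|\le C$. Integrate over $[0,1]$. ∎

### 3.3. Approximate differential privacy

The last proof did not use the negative term in (8). That term says that the part of $\phi$ which contributes to $c_v$ is not passed up to the ancestors of $v$. We use it to show that the costs telescope along a typical transcript.

*Proof of Theorem 1.3(a).* We may assume $A>0$. Fix $\tau$. For nodes with $\pi^v_\infty>0$, define
$$K_v(x)=\frac{w_v(x)\mu^x_\infty}{W_\infty},\qquad\lambda_v=\frac{\|\phi^v\|_1}{\pi^v_\infty}.$$
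The root has $\pi_\infty=1$, so (3) can be rewritten as $P(y)=\prod_jK_{v_j}(x_j)$. The released transcript is therefore a downward Markov chain with kernel $K$.

Start this chain at $v$. Let $H_v$ be the sum of $c_u$ over the nodes $u$ it visits, including $v$, and let $U_v=\mathbb E H_v$. For a halting output $x$, put $\lambda_{vx}=U_{vx}=0$.

Dividing (8) by $\pi_\infty$ and using the first inequality in (5), we get
$$\frac{|\Phi_j|}{N}\le b_j+\sum_xK_v(x)\lambda_{vx}-\lambda_v .$$
By (6) and (7), $c_v\le b_j+|\Phi_j|/N$. Since $U_v=c_v+\sum_xK_v(x)U_{vx}$, it follows that
$$U_v+\lambda_v\le2b_j+\sum_xK_v(x)(U_{vx}+\lambda_{vx}).$$
Induction gives $U_v+\lambda_v\le2L_j$. At the root, $\bar X=X_\infty$, so (5) and (7) give the sharper bound $c_v\le2\varepsilon_1+\sum_xK_v(x)\lambda_{vx}$. Hence $U_{\rm root}\le2\varepsilon_1+2L_2$. We conclude that $U_v\le A$ at every node.

The next step is the argument of Khas'minskii's lemma [8]. Let $\theta=1/(2A)$ and $\Gamma=\max_v\mathbb E e^{\theta H_v}$, which is finite. On a path of the chain from $v$, let $H_u$ denote the cost remaining at $u$. Telescoping, with $1-e^{-s}\le s$, gives
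$$e^{\theta H_v}-1\le\sum_{u\text{ on the path}}\theta c_u\,e^{\theta H_u}.$$
Take expectations and apply the Markov property at each $u$. This gives $\Gamma-1\le\theta A\Gamma=\Gamma/2$, so $\Gamma\le2$.

For an event $S$ of positive probability, (4) and Jensen's inequality now give
$$\Big|\frac d{d\tau}\ln P(S)\Big|\le\mathbb E[H_{\rm root}\mid S]\le2A\ln\frac{2}{P(S)} .$$
Thus $u(\tau)=\ln(2/P_\tau(S))$ satisfies $|\dot u|\le2Au$, and $u(1)\le e^{2A}u(0)$. If $P_0(S)\ge\delta$, then
$$\ln\frac{P_0(S)}{P_1(S)}=u(1)-u(0)\le(e^{2A}-1)\ln\frac2\delta .$$
If $P_0(S)<\delta$, the privacy inequality holds trivially. ∎

## 4. Backtracking at linear cost: random dropping

Throughout this section $r=2$, so $b_j=2\varepsilon_j$. Call an output *forward* if its action is to keep or to halt. Following [4, 6], we drop outputs at a secret random rate. We drop only forward outputs, so that a higher rate makes every subtree less likely to halt.

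> **Algorithm 2: Backtracking with random dropping.**
>
> Input: a program of span 2 and a parameter $\eta>0$.
>
> Draw $Z\ge0$ with density $\eta e^{-\eta z}$. Set $\theta_1=1$, and $\theta_j=e^{-2\varepsilon_jZ}$ for $j\ge2$.
>
> Run Algorithm 1, with one change:
>
> - when a call at level $j$ returns a forward output, drop it with probability $1-\theta_j$ and retry.

Theorem 1.4 is the case $\varepsilon_j=\varepsilon$ of the following.

**Theorem 4.1.** Algorithm 2 satisfies:

(a) It is $(A+\eta)$-DP, where $A=2\varepsilon_1+4\sum_{j\ge2}\varepsilon_j$.

(b) It releases only transcripts that Algorithm 1 can release. There is a coupling in which, given any run of Algorithm 1, it releases the same transcript using no more calls with probability at least $\eta/(\eta+L_2)$.

*Proof.* For (a), condition on $Z=z$. The result is again a program of span 2. At a node $v$ of level $j$, let $B_v$ be the probability that one call rolls back to level $j-1$. Write $s_v=\pi^v_\infty$, and put $s_{vx}=1$ when $x$ halts. No descendant of $v$ can roll back past $v$, so
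$$G_v=\theta_j\sum_{x\text{ forward}}p_v(x)s_{vx},\qquad N_v=B_v+G_v,\qquad s_v=\frac{G_v}{B_v+G_v}.$$

Let unprimed quantities refer to $(D,z)$ and primed ones to $(D',z+1)$. We claim that $s'_v\le s_v$ at every level $j\ge2$. If this holds for the children of $v$, then
$$G'_v\le e^{-2\varepsilon_j}e^{\varepsilon_j}G_v=e^{-\varepsilon_j}G_v,\qquad B'_v\ge e^{-\varepsilon_j}B_v .$$
The claim follows by downward induction. Consequently $N'_v\le e^{\varepsilon_j}N_v$ at every node, including the root.

The numerators in (3) are now $\theta_jp_{v_j}(x_j)$. They fall by a factor of at most $e^{3\varepsilon_j}$ for $j\ge2$, and at most $e^{\varepsilon_1}$ for $j=1$. Therefore $P_{D',z+1}(y)\ge e^{-A}P_{D,z}(y)$, and
$$\int_0^\infty\!\eta e^{-\eta z}P_{D',z}(y)\,dz\ \ge\int_0^\infty\!\eta e^{-\eta(z+1)}P_{D',z+1}(y)\,dz\ \ge\ e^{-\eta-A}\!\int_0^\infty\!\eta e^{-\eta z}P_{D,z}(y)\,dz .$$

For (b), the first assertion is immediate. A *visit* to a node lasts from the time it is entered from its parent until the program leaves its subtree. The root has one visit. Give each potential visit its own infinite list of independent outputs and dropping coins. Identify a visit by the positions in its ancestors' lists that led to it. Run both algorithms on these lists.

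Because the span is 2, a visit that does not halt ends by returning to its parent. Skipping such a visit leaves the parent at the same position in its list as executing it. By induction, a visit that does not halt in Algorithm 1 is either skipped by Algorithm 2, or executed without halting on a subset of the same calls. So Algorithm 2 reproduces the final transcript, on a subset of the calls, unless one of the calls in that transcript is dropped. The coins and $Z$ are independent of Algorithm 1. None of these calls is dropped with probability at least $\mathbb E e^{-L_2Z}=\eta/(\eta+L_2)$. ∎

## 5. Applications

### 5.1. Pipelines with quality checks

Restarting the whole pipeline after every failure costs $2\sum_j\varepsilon_j$, by [9]. However, it waits for a flawless run, which can take time exponential in $d$. With backtracking, our bound is
$$C=\sum_{j=1}^d2j\,\varepsilon_j .$$
Stage $j$ is charged $2j$ times in the worst case. Algorithm 2 charges each stage at most four times, plus $\eta$ in total.

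The running time can be controlled as in [9], by letting each call halt with a failure symbol with probability $\gamma$. This is still a rollback program, so the privacy bounds are unchanged. If $\varepsilon_j\le\varepsilon$ and $\eta>2\varepsilon$, Algorithm 2 then makes at most $\mathbb E e^{2\varepsilon Z}/\gamma=\eta/((\eta-2\varepsilon)\gamma)$ calls in expectation, on every dataset.

### 5.2. Generation with a verifier

Suppose each of $d$ tokens, together with the verifier's verdict, is produced by an $\varepsilon$-DP mechanism that depends on the current prefix. If a rejection erases at most $r$ tokens and leaves no other trace, the generator is a rollback program of span $r$. Erasing up to three tokens has polynomial cost for every verifier. A generator that erases four may have exponential cost, so a better bound requires further assumptions, such as a limit on the number of calls.

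### 5.3. Nested selection

Take $r=d\ge2$, with $\varepsilon_1=\dots=\varepsilon_{d-1}=0$ and $\varepsilon_d=\varepsilon$. A node at level $j<d$ then picks a candidate from a fixed distribution and runs it, repeating until the result is a halt or a level $i<j$. This is the thresholding algorithm of [9] nested $d$ times, with only the innermost candidates reading the data. Here $L_j=2^{d-j+1}\varepsilon$ for $2\le j\le d$, so $C=A=2^d\varepsilon$. The constructions in Appendices A.2 and B.1 allow unequal $\varepsilon_j$. They show that the factor $2^d$ is tight, both for the nested algorithm and for any algorithm that imitates it.

## 6. Conclusions

We have determined the privacy cost of a computation that can return to earlier stages and forget what it discards. The cost is polynomial in the depth for spans up to three, and exponential from span four on. Ordinary backtracking can be modified to have linear cost, while span four admits no efficient black-box repair.

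One gap remains among the modified programs. For span 3, the best pure-DP imitation costs between $(2d^2-2d+2)\varepsilon$ and $(d^3+5d)\varepsilon/3$, and we do not know the right order. It would also be useful to treat stages that satisfy only approximate or Rényi differential privacy, and programs that count their failures.

## References

1. E. Botta, Y. Li, A. Mehta, J. T. Ash, C. Zhang, and A. Risteski. On the query complexity of verifier-assisted language generation. In *ICML*, 2025.
2. A. Chaturvedi, M. Henzinger, and J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
3. E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.
4. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Generalized private selection and testing with high confidence. In *ITCS*, 2023.
5. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
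6. B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang. Private hyperparameter tuning with ex-post guarantee. 2025.
7. M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.
8. R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.
9. J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019. arXiv:1811.07971.
10. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.
11. N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. In *ICLR*, 2022.
12. A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.
13. K. Talwar. Privacy-computation trade-offs in private repetition and metaselection. arXiv:2410.19012, 2024.
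14. L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

## Appendix A. Tight examples

In every example, the probability left unassigned at a node goes to a retry. Suppose the other outputs always have total probability at most $1/2$, and each changes by a factor of at most $e^\varepsilon$. Then the retry probability also changes by a factor of at most $e^\varepsilon$, since $(1-me^{-\varepsilon})/(1-m)\le1+\varepsilon$ for $m\le1/2$.

### A.1. Amplifying branches

A *branch at level $j$* is an action for one output at level $j$, together with the subtree below it if the action is to keep. Our branches have a real parameter $t$, which will be a function of the data with sensitivity one.

**Lemma A.1.** Fix $r\ge2$, $\Lambda>0$ and $\xi\in(0,1]$. Let $1\le j\le d$, and let $i=\infty$ or $\max\{1,j-r+1\}\le i<j$. There is a branch $\mathcal B_{j,i}(t)$ at level $j$, defined for $t\in[-\Lambda,\Lambda]$, such that:

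(a) Its tree and actions do not depend on $t$. Between $t$ and $t'$, its output probabilities at level $\ell$ change by a factor of at most $e^{\varepsilon_\ell|t-t'|}$.

(b) It leads to exit $i$ with some probability $q_{j,i}(t)>0$, and otherwise returns to level $j$. Also $\max_tq_{j,i}(t)\ge\xi/2$.

(c) The function $\ln q_{j,i}(t)-a_{j+1,i}\,t$ varies by at most $(2^{d-j}-1)\xi$ over $[-\Lambda,\Lambda]$.

*Proof.* Use downward induction on $j$. If $j=d$ or $i=j-r+1$, take exit $i$ directly. Then $q_{j,i}=1$ and $a_{j+1,i}=0$.

Otherwise keep the output. At the new node, take the branch $\mathcal B_{j+1,i}(t)$ with probability $\alpha e^{\varepsilon_{j+1}t}$, and the branch $\mathcal B_{j+1,j}(-t)$ with probability $\beta e^{-\varepsilon_{j+1}t}$. The odds of exit $i$ against a return to level $j$ are
$$o(t)=\frac\alpha\beta\,e^{2\varepsilon_{j+1}t}\,\frac{q_{j+1,i}(t)}{q_{j+1,j}(-t)} .$$
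Choose $\alpha,\beta>0$ so that $\max_to(t)=\xi$ and $\max\{\alpha,\beta\}=e^{-\varepsilon_{j+1}\Lambda}/4$. Since $q_{j,i}=o/(1+o)$, parts (a) and (b) follow.

By (1), the slopes in $\ln o(t)$ add up to
$$2\varepsilon_{j+1}+a_{j+2,i}+a_{j+2,j}=b_{j+1}+a_{j+2,i}=a_{j+1,i}.$$
The two branches contribute variation at most $2(2^{d-j-1}-1)\xi$, and $\ln(1+o)$ contributes at most $\xi$. This proves (c). ∎

### A.2. Proof of Theorems 1.2(b) and 1.3(b)

Let the dataset be one bit $t\in\{0,1\}$, and take $\Lambda=1$. The program has a path with one node at each level, which we call the spine. At the spine node of level $j$:

- with probability $\alpha_je^{\varepsilon_jt}$, continue along the spine, or halt if $j=d$;
- with probability $\beta_je^{-\varepsilon_jt}$, take $\mathcal B_{j,\infty}(-t)$.

Here $0<\alpha_j\le\beta_j=e^{-\varepsilon_j}/4$. The program never rolls back past a spine node. The odds that the transcript leaves the spine at level $j$, given that it reaches that level, are
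$$\frac{\beta_j}{\alpha_j}\,e^{-2\varepsilon_jt}\,q_{j,\infty}(-t).$$
By Lemma A.1, these odds are larger at $t=0$ than at $t=1$ by a factor $e^{g_j}$, where $g_j\to2\varepsilon_j+L_{j+1}$ as $\xi\to0$.

For Theorem 1.2(b), let all $\alpha_j\to0$. The log-likelihood ratio of the full spine tends to $\sum_jg_j$, which tends to $C$ as $\xi\to0$.

For Theorem 1.3(b), choose $\alpha_j$ so that the odds equal one at $t=1$. The event of continuing at each of the first $k$ levels has probability $2^{-k}$ at $t=1$. At $t=0$ it has probability
$$\prod_{j\le k}\frac1{1+e^{g_j}}\le2^{-k}\exp\Big(-\frac12\sum_{j\le k}g_j\Big).$$
Suppose $k\le\frac12\log_2\frac1\delta$, so that $2^k\delta\le\sqrt\delta\le1/2$. Applying $(\hat\varepsilon,\delta)$-DP and letting $\xi\to0$ gives
$$\hat\varepsilon\ \ge\ \frac12\sum_{j\le k}(2\varepsilon+L_{j+1})+\ln(1-\sqrt\delta)\ \ge\ \frac12\sum_{j\le k}(2\varepsilon+L_{j+1})-2\sqrt\delta .$$
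If $r\ge4$, take $k=1$. The first term is at least $A/4\ge C/12$, by (2). If $r\in\{2,3\}$, take $k=\min\{\lceil d/2\rceil,\lfloor\frac12\log_2\frac1\delta\rfloor\}$. Each summand is then $\Omega(A)$, and $C=\Theta(dA)$. ∎

## Appendix B. Lower Bounds

### B.1. Imitating the output

We combine Lemma A.1 with a packing argument of the kind used in [9].

**Theorem B.1.** Fix $d$, $r\ge2$, the parameters $\varepsilon_j$, and $\rho\in(0,1]$. Suppose that every program has an $\hat\varepsilon$-DP algorithm whose output is within total variation distance $1-\rho$ of the program's output on every dataset. Then $\hat\varepsilon\ge A$.

*Proof.* Take an integer $\Lambda\ge1$, and set $\xi=2^{-d}$ and $Q=\lceil\rho e^{A\Lambda}/6\rceil$. A dataset has $Q$ blocks of $\Lambda$ bits. Let $t_s$ be the number of ones in block $s$ minus the number of ones outside it, clipped to $[-\Lambda,\Lambda]$. For each $s\in[Q]$, the root takes $\mathcal B_{1,\infty}(t_s)$ with probability $e^{\varepsilon_1(t_s-\Lambda)}/(4Q)$.

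Let $D_s$ have ones exactly in block $s$. On $D_s$ we have $t_s=\Lambda$, and all other parameters equal $-\Lambda$. By Lemma A.1, the transcript uses a branch other than $s$ with probability at most $(Q-1)e^{1-A\Lambda}\le\rho/2$. So the imitating algorithm releases a transcript through branch $s$ with probability at least $\rho/2$.

Each $D_s$ is at distance $\Lambda$ from the all-zero dataset. Group privacy therefore gives $Q(\rho/2)e^{-\hat\varepsilon\Lambda}\le1$. Let $\Lambda\to\infty$. ∎

### B.2. Proof of Theorem 1.5

We build a combination lock. On one dataset, amplifying branches steer the program to the right digits. On a neighboring dataset, they carry no information.

**Parameters.** Let $k=18(\kappa+1)$, $m=\lfloor(d-1)/k\rfloor$ and $c=1.5^{1/(3k)}$. Apply Lemma A.1 with depth $m$, span 4, $\Lambda=1/2$ and $\xi=2^{-m}$. In this proof the $L_j$ refer to depth $m$. Put $a=L_2$. For large $d$, Fibonacci growth gives
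$$a\ge1.5^m\varepsilon\ge c^{2d}\varepsilon\ge c^d\ge m(m+7).$$
Set $Q=\lceil e^{a/3}\rceil$ and $T=e^{6a}$, so that $Q^k\ge T^{\kappa+1}$.

**The program.** Fix a secret $z\in[Q]^k$. A dataset is one record from $[Q]^k\cup\{0\}$. The program has $k$ consecutive blocks of depth $m$.

The first node of block $\ell$ draws a uniform digit $s\in[Q]$ and takes $\mathcal B_{1,\infty}(t)$. Here $t=1/2$ if the record is $z$ and $s=z_\ell$, and $t=-1/2$ otherwise. Where the branch would halt, it instead keeps the output and starts the next block. After the last block, a final node halts with "accept" if the digits on the stack equal $z$, and with "reject" otherwise.

This program has depth $km+1\le d$ and span 4, and its mechanisms are $\varepsilon$-DP. Its tree and actions do not depend on $z$.

**It succeeds on the dataset $z$.** By Lemma A.1(c), each block ends with a wrong digit with probability at most $(Q-1)e^{1-a}\le e^{1-2a/3}$.

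Parts (b) and (c) of the lemma give $q_{j,i}(t)\ge(\xi/2)e^{-L_{j+1}-1}$. Every node inside a branch takes one of its two branches with probability at least $e^{-\varepsilon}/4$. So, regarding a block as a program of its own, each node at its $j$-th level has
$$N_v\ge2^{-m-6}e^{-L_{j+1}}.$$
Let $n_j$ be the largest expected number of calls needed to leave the subtree of a level-$j$ node, with $n_{m+1}=0$. Counting excursions gives
$$1+n_j\le2^{m+7}e^{L_{j+1}}(1+n_{j+1}).$$
By (2), $n_1\le2^{m(m+7)}e^{4a}\le e^{5a}$. Since $k$ is fixed and $a\to\infty$, Markov's inequality shows that the program accepts within $T$ calls with probability at least $1/2$. The solver must therefore output the digits $z$ with probability at least $1/2$.

**The solver fails on the dataset $0$.** Consider the blank oracle, in which every parameter is $-1/2$ and every final node rejects. It differs from the true oracle only on calls that use the dataset $z$, or a final node with digits $z$.

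Run the solver on the dataset $0$ with the blank oracle. Its calls and its output name at most $2T^\kappa+1$ strings of $[Q]^k$, and these are independent of $z$. Unless one of them is $z$, the run agrees with a run on the true oracle and does not output $z$. Averaging over a uniform $z$, there is a secret for which the solver, on the dataset $0$ and the true oracle, outputs the digits $z$ with probability at most
$$\frac{2T^\kappa+1}{Q^k}\le\frac3T .$$

The datasets $z$ and $0$ are neighbors. If the solver is $(\hat\varepsilon,1/4)$-DP, then $1/2\le3e^{\hat\varepsilon}/T+1/4$. Hence $\hat\varepsilon\ge6a-\ln12>c^d\varepsilon$. ∎
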